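# High-Dimensional False Discovery Rate Control on an Unknown Hierarchy: The Exact Detection Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variables in genomics and finance often depend on each other through a hierarchy of nested groups that must be learned from the data. We determine when individual variables can then be selected with false discovery rate (FDR) control and no model for the response. The $p\gg n$ variables are the leaves of an unknown Gaussian binary tree whose edge correlations lie in $[f,g]$. We show that the smallest detectable effect is $n^{-\kappa}$, up to logarithmic factors, and compute $\kappa$ for all $0<f\le g<1$. If $g\le 2^{-3/4}$ or $f\ge 2^{-1/2}$, then $\kappa=1/2$, as if the distribution of the variables were known. Otherwise, $\kappa$ falls to $1/4$ as $g$ rises to the Kesten–Stigum threshold $2^{-1/2}$, and then jumps to zero. Thus, FDR control with nontrivial power is possible under weak dependence and under strong dependence, but not when both may occur. The positive results are attained by a polynomial-time selector that is valid in finite samples and does not need to recover the tree. The lower bounds apply to every selector.

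**Index Terms:** False discovery rate (FDR) control, high-dimensional variable selection, latent tree model, Kesten–Stigum threshold, minimax power.

## I. Introduction

Genes are regulated in modules that belong to larger pathways, and stocks move with industries that belong to larger sectors. A variable in such data can be correlated with a response only because its relatives are. When follow-up experiments are costly, one wants to find the variables that matter in their own right and to bound the expected fraction of mistakes.

The Benjamini–Hochberg method [1] needs valid p-values, and fixed-X knockoffs [2] need $n\ge p$. Model-X knockoffs [3] allow $p>n$ and any response. They require the distribution of the variables, an accurate estimate of it [4], or a suitable sufficient statistic [5]. Other methods assume a sparse regression or a sparse precision matrix [6]–[8]. Some assumption is needed, since conditional independence is untestable in general [9].

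The T-Rex selector [10] calibrates forward selection with independent dummy variables. To handle dependence, Machkour, Muma, and Palomar [11] add a binary tree that is learned from the data, and Koka and Muma [12] draw dummies from an estimated conditional law. The FDR proof in [11] reduces to that of [10], which makes assumptions on how null variables enter the selection path. These are not derived from the tree. This leaves a basic question open: does an unknown hierarchy, by itself, make FDR-controlled selection possible, and at what cost in power?

We answer this question for Gaussian binary trees with edge correlations in $[f,g]$. The smallest detectable effect is $n^{-\kappa+o(1)}$, where

$$
\kappa(f,g)=\begin{cases}
1/2, & f\ge 2^{-1/2}\ \text{ or }\ g\le 2^{-3/4},\\
\log_2(1/g)-1/4, & f<2^{-1/2}\ \text{ and }\ 2^{-3/4}<g\le 2^{-1/2},\\
0, & f<2^{-1/2}<g.
\end{cases}\tag{1}
$$

This follows from three contributions:

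1. We learn a dictionary of features that approximates every belief propagation message of the unknown tree, for arbitrary topologies and on either side of $2^{-1/2}$ (Theorem 1).
2. We use it to build a polynomial-time selector that controls the FDR in finite samples for every response (Theorem 2) and attains (1) (Theorem 3).
3. We prove that no selector does better (Theorem 4). If $f<2^{-1/2}<g$, every selector, including that of [11], either violates its target level on some tree or misses a variable of constant effect size.

The threshold $2^{-1/2}$ goes back to Kesten and Stigum [13]. It governs the sample size for recovering evolutionary trees [14]–[16], and Gaussian trees above it are treated in [17]. Our dictionary borrows from these works the recursive estimation of hidden variables and the detection of overlapping subtrees. Testing a variable against a residual computed without it follows [7], [8], [18]. The lower bound uses the random support method of [19], [20]. To our knowledge, the exponent (1), the threshold $2^{-3/4}$, and the impossibility for mixed dependence are new. Results that need a sparse precision row do not cover this model: above $2^{-1/2}$, a variable can be well predicted by all the others and yet be almost independent of every small subset of them.

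Organization: Section II defines the problem. Section III develops the selector and proves FDR control. Section IV establishes its optimality, and Section V concludes. The longer proofs are in the Appendix.

## II. The Selection Problem

This section fixes the error criterion and the dependency model.

### A. FDR and TPR

We observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$. Variable $j$ is *null* if $X_j$ and $Y$ are conditionally independent given the remaining variables $X_{-j}$. The other variables form the active set $\mathcal A$. For a possibly randomized selection $\widehat{\mathcal A}$, the FDR and the true positive rate (TPR) are

$$
\mathrm{FDR}=\mathbb E\frac{|\widehat{\mathcal A}\setminus\mathcal A|}{|\widehat{\mathcal A}|\vee1},\qquad
\mathrm{TPR}=\mathbb E\frac{|\widehat{\mathcal A}\cap\mathcal A|}{|\mathcal A|\vee1}.
$$

### B. Hierarchical Graphical Models

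We use the standard Gaussian latent tree model [21].

**Definition 1 (Hierarchical model).** Let $0<f\le g<1$. Take a tree with leaves $1,\dots,p$ whose other vertices have degree three, and give each edge a correlation $\theta_e\in[f,g]$. Let $(Z_v)$ be centered Gaussian, where $\theta(u,v)=\mathbb E Z_uZ_v$ is the product of the $\theta_e$ on the path from $u$ to $v$. The class $\mathcal H_p(f,g)$ consists of all laws of $X=(Z_1,\dots,Z_p)$ obtained in this way.

**Definition 2 (Valid selector).** A selector is *valid* at level $\alpha\in(0,1)$ if $\mathrm{FDR}\le\alpha$ for every law in $\mathcal H_p(f,g)$ and every conditional law of $Y$ given $X$.

A selector may use $f$ and $g$, but it knows neither the tree nor the $\theta_e$. To discuss power, we measure effects by the best linear predictor $\beta=\mathrm{Cov}(X)^{-1}\mathbb E[XY]$. Since $X$ is Gaussian, $\beta_j=0$ for every null $j$, whether or not the response is linear.

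## III. Methodology and Main Theoretical Results

The selector learns a dictionary on one half of the sample and tests the variables on the other half. In this section we assume either *strong dependence*, $f^2\ge1/2$, or *weak dependence*, $g^2\le1/2$. If both hold, we treat the model as strongly dependent.

### A. Preliminaries

For a directed edge $e=(u\to v)$, let $\mathrm{cone}(e)$ be the component that contains $u$ when the edge is deleted. We call it a *branch* of $v$. If $u$ is not a leaf, the two other edges $e_1,e_2$ that point into $u$ are the *children* of $e$.

A *feature* is a nonzero combination of the $X_j$ with nonnegative coefficients. We write $\|\cdot\|$ for the $L^2$ norm and $\rho$ for correlation. The *quality* of a feature $F$ at $v$ is $q_F(v)=\rho(F,Z_v)$. If $v$ lies between $w$ and all leaves of $F$, then $q_F(w)=q_F(v)\theta(v,w)$. Since $\theta(a,b)\ge\theta(a,v)\theta(v,b)$,

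$$
\rho(F,F')\ge q_F(v)\,q_{F'}(v),\tag{2}
$$

with equality if $F$ and $F'$ are supported in different branches of $v$.

If unit-variance features satisfy $F=w_1F_1+w_2F_2$ with $w_i\ge0$, then $w_1^2+w_2^2\le1\le w_1+w_2$. Hence, for any feature or vertex variable $G$,

$$
\min_i\rho(F_i,G)\le\rho(F,G)\le\big(\rho(F_1,G)^2+\rho(F_2,G)^2\big)^{1/2}.\tag{3}
$$

For a set $P$ of features, let $R_v(P)$ be the norm of the projection of $Z_v$ on $\mathrm{span}\,P$, and let $s_v(P)=R_v(P)^2/(1-R_v(P)^2)$. Different branches are independent given $Z_v$, so their signal-to-noise ratios $s_v$ add. In particular, two features in different branches with squared qualities $a,b$ have

$$
R_v^2=\frac{a+b-2ab}{1-ab}.\tag{4}
$$

Both partial derivatives of (4) lie in $[0,1]$, and the corresponding projection has nonnegative coefficients.

The *message* of $e=(u\to v)$ is $M_e=\mathbb E[Z_v\mid X_j,\ j\in\mathrm{cone}(e)]$. Let $s_e=s_v(\{M_e\})\le g^2/(1-g^2)$ and $h_e=(1+s_e)M_e$. If $P_i$ is supported in $\mathrm{cone}(e_i)$, Gaussian conditioning gives

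$$
s_v(P_1\cup P_2)=\psi_e\big(s_u(P_1)+s_u(P_2)\big),\qquad \psi_e(s)=\frac{\theta_e^2s}{1+(1-\theta_e^2)s},\tag{5}
$$

$$
h_e=a_e(h_{e_1}+h_{e_2}),\qquad a_e=\frac{\theta_e}{1+(1-\theta_e^2)(s_{e_1}+s_{e_2})}\le g.\tag{6}
$$

The message into leaf $j$ is $M_j=\mathbb E[X_j\mid X_{-j}]$, and $\sigma_j^2=\mathrm{Var}(X_j-M_j)$ lies in $[1-g^2,1]$.

Except in Theorem 4, its proof, and Corollary 1, the constants $c,C,K$ depend only on $g$. Let $K$ be large and put

$$
\ell=\log\frac{np}{\alpha},\quad s_*=\frac1{1+\log_2p},\quad \gamma=\frac{s_*(1-g^2)}2,\quad t_0=\Big\lceil\frac{\log(np)}\gamma\Big\rceil,
$$

$$
J=2t_0+1,\quad \varepsilon=C\sqrt{J\ell/n},\quad \tau=\sqrt{K\varepsilon}.
$$

Note that $J\le C\ell^2$. We assume $n\ge C\ell^{22}$; otherwise the selector returns the empty set.

The first half of the sample is split into $J$ equal batches, and the second half forms one more batch. Let $\langle\cdot,\cdot\rangle_n$, $\|\cdot\|_n$, and $\hat\rho$ be the averaged inner product, norm, and correlation on the batch in use. For a fixed space of dimension at most six of linear functions of $X$, and a batch of size $n'$,

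$$
|\langle U,V\rangle_n-\mathbb E UV|\le\tfrac{\varepsilon}{4}\|U\|\,\|V\|\quad\text{for all }U,V\text{ in the space},\tag{7}
$$

except with probability $Ce^{-cn'\varepsilon^2}$ [22, Thm. 4.6.1]. In that case $|\hat\rho-\rho|\le\varepsilon$. The choice of $\varepsilon$ allows union bounds over $(np)^{O(1)}$ such spaces.

### B. Clustering Variables Without Recovering the Tree

Agglomerative clustering commits to each merge. We instead keep many overlapping candidates and accept only merges that the data certify.

**Definition 3 (Cluster).** Each leaf $j$ is a cluster with support $\{j\}$ and feature $X_j$. Any other cluster $A$ consists of two child clusters $A_1,A_2$, two numbers $\hat q_1,\hat q_2>0$, and a feature that is a nonnegative combination of theirs. Its support is the union of their supports. The *parts* of a cluster are itself and its descendants. Its *tips* are its children, or itself if it is a leaf.

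We use the same symbol for a cluster and its feature.

**Definition 4 (Compatibility).** A feature $F$ *conflicts* with a non-leaf cluster $A$ if, for some ordering $(i,i')$ of $(1,2)$,

$$
\frac{\hat\rho(A_i,F)-\varepsilon}{\hat q_i}>\frac{\hat\rho(A_{i'},F)+\varepsilon}{g\,\hat q_{i'}}.\tag{8}
$$

Two clusters are *compatible* if

1. their supports are disjoint,
2. $\hat\rho\ge2\tau^2$ between every tip of one and every tip of the other, and
3. no part of either conflicts with a non-leaf part of the other.

A triple $(A,B,W)$ of pairwise compatible clusters is *admissible* if $\hat q_A,\hat q_B\ge2\tau$. Here $\hat q_A^2=\hat\rho(A,B)\hat\rho(A,W)/\hat\rho(B,W)$, and $\hat q_B,\hat q_W$ are defined symmetrically. The *label* of the triple is the ordered list of the smallest elements of the three supports.

The third cluster acts as a witness. It locates the hidden vertex at which $A$ and $B$ meet and stands in for it in a regression.

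**Algorithm 1 (Dictionary).** Start with $\mathcal D=\{1,\dots,p\}$. For $t=1,\dots,J$, find all admissible triples in $\mathcal D$ using batch $t$. Then, for each label that occurs:

1. Among the triples with this label, let $W^*$ be the third member with the largest $\hat q_W$.
2. Minimize $\|W^*-w_1A-w_2B\|_n$ over $w_1,w_2\ge0$ and over the triples $(A,B,W)$ with this label.
3. Add to $\mathcal D$ the cluster with children $A,B$, numbers $\hat q_A,\hat q_B$, and feature $w_1A+w_2B$.

The final dictionary has at most $p+Jp^3$ elements.

**Theorem 1 (Approximation of all messages).** *Let $\eta=C\ell^5n^{-1/2}$ under strong dependence and $\eta=C\ell^5n^{-1/4}$ under weak dependence. With probability at least $1-\alpha/(4n)$, the following holds for every directed edge $e$. There are at most two clusters in $\mathcal D$, supported in $\mathrm{cone}(e)$, such that the projection $G_e$ of $M_e$ on their span has nonnegative coefficients and*

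$$
\|M_e-G_e\|\le\eta.
$$

*If $e$ starts at a leaf, then $G_e=M_e$.*

*Proof.* See Appendices A and B. ∎

### C. Preliminaries for the FDR Control Theorem

Used directly, Theorem 1 would give only the exponent $1/4$ under weak dependence. We gain more because the approximation error is mostly a sum of sparse terms.

Under strong dependence, put $L=1$ and $\xi=\eta$. Under weak dependence, put

$$
\bar g=\max(g,2^{-3/4}),\quad m=\lfloor\log_2(c\eta^{-4})\rfloor,\quad L=1+C\eta(2\bar g)^m,\quad \xi=C\eta\sqrt{m+1}\,(\sqrt2\,\bar g)^m.
$$

In the weak case, $2\bar g\le\sqrt2$ and $\kappa=\log_2(1/\bar g)-1/4$. So, for small enough $c$, both cases satisfy

$$
L\eta\le\frac{1-g^2}{16},\qquad L\le Cn^{1/2-\kappa},\qquad \xi\le C\ell^{11}n^{-\kappa}.\tag{9}
$$

Let $\mathcal D_j$ be the set of clusters whose support does not contain $j$.

**Lemma 1 (Decomposition).** *On the event of Theorem 1, $M_j=\sum_iU_{ji}+V_j$ for every $j$. Each $U_{ji}$ lies in the span of at most six elements of $\mathcal D_j$, $\sum_i\|U_{ji}\|\le L$, and $\|V_j\|\le\xi$.*

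*Proof.* Let $e_0$ be the edge into $j$. Under strong dependence, take the single term $G_{e_0}$.

Under weak dependence, put $\tilde h_e=(1+s_e)G_e$ and $\Delta_e=a_e(\tilde h_{e_1}+\tilde h_{e_2})-\tilde h_e$, with $\Delta_e=0$ if $e$ starts at a leaf. Each $\Delta_e$ involves at most six clusters, and $\|\Delta_e\|\le C\eta$ by (6). Iterating (6) over the descendants of $e_0$ gives

$$
h_{e_0}=\tilde h_{e_0}+\sum_{\mathrm{depth}(e)<m}c_e\Delta_e+\sum_{\mathrm{depth}(e)=m}c_e(h_e-\tilde h_e),
$$

where $0\le c_e\le g^{\mathrm{depth}(e)}$. There are at most $2^d$ edges at depth $d$, so the norms in the first sum add up to at most $C\eta(2\bar g)^m$.

In the second sum, each term has at most $2^{d-1}$ partners whose last common ancestor with it is $d$ levels up. Its absolute correlation with each of them is at most $g^{2d}\le2^{-d}$. The correlation matrix of the terms therefore has norm at most $m+1$, and the sum has variance at most $C(m+1)2^mg^{2m}\eta^2$. Divide by $1+s_{e_0}$ and use $\|G_{e_0}\|\le1$. ∎

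### D. Proposed Selector and FDR Control

**Algorithm 2 (Selection).** Use the second half of the sample, and scale the features in $\mathcal D$ to unit empirical norm. For each $j$:

1. For $a\in\mathbb R^{\mathcal D_j}$, let $r(a)=Y-\sum_Fa_FF$. Let $\lambda_j(r)$ be the largest empirical norm of a projection of $r$ on the span of at most six elements of $\mathcal D_j$.
2. Without using the values of $X_j$ in this half, compute a minimizer $\hat a$ of the convex function
$$
t_j(a)=2L\,\lambda_j(r(a))+(2\xi+\varepsilon)\|r(a)\|_n+\varepsilon\|a\|_1.
$$
3. Select $j$ if $|\langle X_j,r(\hat a)\rangle_n|>t_j(\hat a)$.

Step 2 is a second-order cone program of polynomial size, and additive accuracy $\varepsilon$ suffices below. Both algorithms therefore run in polynomial time.

**Theorem 2 (FDR control).** *Suppose that $f^2\ge1/2$ or $g^2\le1/2$. For all $n$ and $p$, every law in $\mathcal H_p(f,g)$, and every response,*

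$$
\mathrm{FDR}\le\mathbb P(\widehat{\mathcal A}\not\subseteq\mathcal A)\le\alpha.
$$

*Proof.* Condition on the first half of the sample. Let $\mathcal E$ be the event that Theorem 1 holds and that (7) holds on the second half for all spans of six clusters, all $V_j$, and all $M_e-G_e$. Then $\mathbb P(\mathcal E^c)\le\alpha/(2n)$. On $\mathcal E$, Lemma 1 gives, for every vector $r$,

$$
|\langle M_j,r\rangle_n|\le2L\,\lambda_j(r)+2\xi\|r\|_n.\tag{10}
$$

If $j$ is null, then $X_j-M_j\sim\mathcal N(0,\sigma_j^2)$ is independent of $(X_{-j},Y)$. Its sample values are thus independent of $r(\hat a)$, and

$$
|\langle X_j-M_j,r(\hat a)\rangle_n|\le\varepsilon\|r(\hat a)\|_n
$$

except with probability $2e^{-n\varepsilon^2/4}\le\alpha/(2p)$. When this inequality and (10) hold, $j$ is not selected. A union bound completes the proof. ∎

## IV. Optimality of the Proposed Selector

We now bound the power of the selector and show that its exponent cannot be improved.

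**Theorem 3 (Power).** *In the setting of Theorem 2, suppose that $\mathbb E e^{Y^2/4}\le2$. With probability at least $1-1/n$, the selector finds every $j$ with*

$$
|\beta_j|\ge C\ell^{11}\big(n^{-\kappa}+\|\beta\|_1n^{-1/2}\big).
$$

*Proof.* Since $|\beta_j|\sigma_j\le\|Y\|\le2$, the claim is vacuous when the selector returns the empty set by default.

Let $\zeta_j=Y-\sum_{l\ne j}\beta_lX_l-\beta_jM_j$. This is the residual of $Y$ after linear projection on $X_{-j}$. It is uncorrelated with $\mathcal D_j$ and has bounded sub-Gaussian norm. Apply Bernstein's inequality [22, Thm. 2.8.1] to its products with orthonormal bases of the spans that define $\lambda_j$, and use (7). Together with the same inequality for $\zeta_j^2$ and $(X_j-M_j)Y$, and Gaussian tail bounds, this shows the following. With probability at least $1-1/n$, the event $\mathcal E$ occurs and, for all $j$,

$$
\lambda_j(\zeta_j)\le C\varepsilon,\qquad \|\zeta_j\|_n\le C,
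$$

$$
|\langle X_j-M_j,Y\rangle_n-\beta_j\sigma_j^2|\le C\varepsilon,\qquad \max_{F\in\mathcal D_j}|\langle X_j-M_j,F\rangle_n|\le\varepsilon.
$$

Let $G_j$ be the approximation of $M_j$ from Theorem 1, and let $a^*$ represent $\sum_{l\ne j}\beta_lX_l+\beta_jG_j$. The coefficients of $G_j$ are nonnegative and $\|G_j\|\le1$, so $\|a^*\|_1\le4\|\beta\|_1$. Also $r(a^*)=\zeta_j+\beta_j(M_j-G_j)$. Hence

$$
t_j(\hat a)\le t_j(a^*)\le4L\eta|\beta_j|+C(L\varepsilon+\xi+\varepsilon\|\beta\|_1).
$$

On the other hand, (10) and the bounds above give

$$
|\langle X_j,r(\hat a)\rangle_n|\ge|\beta_j|\sigma_j^2-C\varepsilon-t_j(\hat a).
$$

By (9), $8L\eta\le\sigma_j^2/2$. Thus $j$ is selected once $|\beta_j|\ge C(L\varepsilon+\xi+\varepsilon\|\beta\|_1)$. The remaining bounds in (9) finish the proof. ∎

**Theorem 4 (Limit for all selectors).** *Fix $0<f\le g<1$ and $\alpha\in(0,1)$. There are $c,C>0$, depending only on $f$ and $g$, with the following property. Let $n\to\infty$ and $p\ge n^C$. Let $0\le b\le cn^{-\kappa}$ if $\kappa<1/2$, and $b=o(n^{-1/2})$ if $\kappa=1/2$. Then there are laws in $\mathcal H_p(f,g)$ such that, for*

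$$
Y=bX_1+\sqrt{1-b^2}\,\zeta,\qquad \zeta\sim\mathcal N(0,1)\text{ independent of }X,
$$

*every valid selector satisfies $\mathbb P(\widehat{\mathcal A}\ne\varnothing)\le\alpha+o(1)$. This holds even if validity is required only for Gaussian linear responses.*

*Proof.* See Appendix C. ∎

A selector that ignores the data and reports everything with probability $\alpha$ already attains this bound. Theorems 2–4 give the complete phase diagram.

**Corollary 1 (Detection exponent).** *Let $n^C\le p\le\exp(n^{o(1)})$. Consider responses with $\mathbb E e^{Y^2/4}\le2$, $\|\beta\|_1\le n^{o(1)}$, $\mathcal A\neq\varnothing$, and $|\beta_j|\ge n^{-a}$ for all active $j$. If $0\le a<\kappa(f,g)$, a valid polynomial-time selector has $\mathrm{TPR}\to1$ uniformly. If $a>\kappa(f,g)$, the worst-case TPR of every valid selector is at most $\alpha+o(1)$.*

**Remark 1.** The exponent has a simple explanation. Groups of variables that determine their hidden ancestor with quality $n^{-1/4}$ cannot be matched to their siblings. Place $n$ such groups at distance $\log_2n$ from a null variable. Each has correlation of order $n^{-1/4+\log_2g}$ with that variable, and each can have an undetectable correlation of order $n^{-1/2}$ with the response. The $n$ products add up to a spurious effect of order $n^{1/4+\log_2g}$. If $2g^2>1$, further levels amplify this effect to a constant. Weak edges hide the confounder and strong edges amplify it, which is why the impossibility needs both.

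## V. Conclusion

We have determined the detection exponent for model-free FDR control on an unknown Gaussian hierarchy, for every range of edge correlations. Strong dependence alone costs only logarithmic factors. The obstacle is uncertainty about which side of the Kesten–Stigum threshold the edges lie on.

The results concern what is achievable in principle. The running time is a polynomial of high degree, the logarithmic factors are not optimized, and the lower bound requires $p$ to be a large power of $n$. A selector with the same guarantees and the speed of the T-Rex methods remains to be found.

## Appendix: Proofs and Technical Lemmas

### A. Technical Lemmas

The dictionary at the start of a round is independent of that round's batch. Hence, with probability at least $1-\alpha/(4n)$, (7) holds in every round for all spans of six current clusters. Appendices A and B argue deterministically on this event. Put $\delta=2/K$.

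A leaf cluster $j$ is *sound*, with root $j$ and cone $\{j\}$. Another cluster $A$ is *sound with root $u$* if

- its children are sound and their cones lie in different branches of $u$, and
- $q_i=q_{A_i}(u)$ satisfies $q_i\ge\tau$ and $|\hat q_i/q_i-1|\le\delta$ for $i=1,2$.

Its *cone* consists of $u$ and these two branches. Its *hull* is the smallest subtree that contains its support. The hull is the union of the children's hulls and the path $\pi(A)$ between the children's roots, which passes through $u$.

**Lemma 2.** *Let $A$ and $B$ be sound. If they are compatible, their cones are disjoint. Conversely, they are compatible if their cones are disjoint and $\rho\ge3\tau^2$ between every tip of $A$ and every tip of $B$.*

*Proof.* Consider a sound non-leaf cluster $A$ with root $u$, and a feature $F$.

If $F$ is supported outside the cone of $A$, then $\rho(A_i,F)=q_iq_F(u)$. The left side of (8) is at most $q_F(u)/(1-\delta)$, and the right side is at least $q_F(u)/(g(1+\delta))$. For large $K$ there is no conflict. Applied to all parts, this proves the converse statement.

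Now let $F$ be supported in the branch of $u$ that contains $A_1$, and put $\lambda=\rho(A_1,F)/q_1$. Applying (2) at the neighbor of $u$ in that branch gives $\lambda\ge q_F(u)/g^2$. Hence $\rho(A_2,F)\le g^2\lambda q_2$. We claim that

$$
\lambda\min(q_1,q_2)\ge\tau^2\quad\Longrightarrow\quad F\text{ conflicts with }A.\tag{11}
$$

Indeed, the left side of (8) is then at least $\lambda(1-2/K)/(1+\delta)$. The right side is at most $\lambda(g^2+2/K)/(g(1-\delta))$, which is smaller for large $K$.

Let $A$ and $B$ be compatible.

*Step 1: The hulls are disjoint.* Otherwise, choose parts $A'$ of $A$ and $B'$ of $B$ whose hulls meet and whose supports have minimal total size. Neither is a leaf, because the supports are disjoint. By minimality, the hulls of the children of each avoid the hull of the other. So $\pi(A')$ and $\pi(B')$ meet in a vertex interior to both. This vertex has degree three, so the paths share a segment with two distinct ends.

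Each of the four children reaches the segment along its parent's path, at an end that we call its *entry*. Siblings have different entries. Call a child *near* if its entry lies between its own root and its parent's root, endpoints included. A near child has quality at least $\tau$ at its entry. Each parent has a near child, and both children are near if the parent's root lies in the segment.

If the root of $B'$ lies in the segment, some near child of $B'$ has an entry other than the root of $A'$. If it does not, any near child of $A'$ has an entry other than the root of $B'$. After exchanging names, a near child $F$ of $B'$ therefore enters at a vertex $x$ different from the root $u$ of $A'$, say on the side of $A_1'$.

The hull of $F$ and its path to $x$ avoid $u$, so $F$ is supported in the branch that contains $A'_1$. By (2),

$$
\rho(A_1',F)\ge q_{A_1'}(x)\,q_F(x)\ge q_{A_1'}(u)\,\tau.
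$$

Thus $\lambda\ge\tau$, and (11) gives a conflict, which is a contradiction.

*Step 2: The cones are disjoint.* Suppose that $A$ is not a leaf. By Step 1, the hull of $B$ lies in one branch of the root of $A$. By condition 2 of compatibility and (3), $\rho(A_i,B)\ge\tau^2$ for $i=1,2$. If that branch contained $A_1$, we would have $\lambda q_1=\rho(A_1,B)\ge\tau^2$ and $\lambda q_2\ge\rho(A_2,B)\ge\tau^2$. Then (11) would give a conflict. The same holds for $A_2$.

So the hull of $B$ lies outside the cone of $A$, which is trivially true if $A$ is a leaf. By symmetry, the hull of $A$ lies outside the cone of $B$. If the cones shared a vertex, the path from it to the root of $B$ would stay in the cone of $B$ and leave the cone of $A$. It would then contain the root of $A$, which is impossible. ∎

**All clusters in $\mathcal D$ are sound.** We argue by induction on the rounds. By Lemma 2, an admissible triple has pairwise disjoint cones. A path between two vertices outside a cone avoids that cone. So the three cones lie in the three branches of the median $x$ of the leaves in the label. In particular, *the label determines $x$ and the three branches*.

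By (2), the correlations within the triple are products of qualities at $x$. They are at least $\tau^2=K\varepsilon$, so $\hat q_A,\hat q_B,\hat q_W$ estimate these qualities with relative error at most $\delta$. Since $\hat q_A,\hat q_B\ge2\tau$, the new cluster is sound with root $x$. Its feature is nonzero, because $W^*$ has positive empirical correlation with the other members of its own triple.

A *proxy* for $e=(u\to v)$ is a set $P$ of at most two current clusters whose cones are disjoint and lie in $\mathrm{cone}(e)$. Its error is

$$
\mathrm{err}(P)=\mathrm{dist}(M_e,\mathrm{span}\,P)=\big(\|M_e\|^2-R_v(P)^2\big)^{1/2}.
$$

A cluster is *resolved at $v$* if all its tips have quality at least $3\tau$ at $v$. Put $\nu=3\tau\sqrt{J+1}$.

**Lemma 3.** *Let $P$ and $P'$ be proxies for distinct edges $e$ and $e'$ into $v$, with $R_v(P')\ge2\nu$. After one more round, $e$ has a proxy $Q$ with $|Q|\le1$ and*

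$$
\mathrm{err}(Q)\le\mathrm{err}(P)+\frac{8\varepsilon}{R_v(P')}+2\nu.
$$

*The term $2\nu$ can be omitted if the members of $P$ are resolved at $v$.*

*Proof.* We *trim* a cluster as follows. While it is unresolved at $v$, replace it by its child of higher quality at $v$, or discard it if it is a leaf. By (3), each step lowers the squared quality by at most $9\tau^2$. There are at most $J+1$ steps, so the total loss is at most $\nu^2$.

For a proxy with two members, apply (4) at the median of their roots and $v$, and then transport the result to $v$. This shows that trimming the members of $P$ lowers $R_v(P)^2$ by at most $2\nu^2$, and hence raises the error by at most $2\nu$. It also shows that some member of $P'$ has squared quality at least $R_v(P')^2/2$. Trimming that member gives a resolved cluster $W$ with $q_W(v)\ge R_v(P')/2$.

If at most one member of $P$ survives, we are done. Otherwise, call the survivors $A$ and $B$, and let $x$ be the median of their roots and $v$. By (2), tips of different clusters among $A,B,W$ have correlation at least $9\tau^2$. By (3), $q_A(x),q_B(x)\ge3\tau$. So $(A,B,W)$ is admissible by Lemma 2.

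The cluster added for its label has root $x$, and its cone lies in $\mathrm{cone}(e)$. Let $Q$ consist of this cluster. The witness $W^*$, scaled to unit variance, is supported outside this cone and satisfies

$$
q_{W^*}(x)\ge\tfrac12q_W(x)\ge\tfrac14\theta(x,v)R_v(P').\tag{12}
$$

Let $\mu$ be the conditional mean of $W^*$ given the leaves in the new cone. Let $G$ be the projection of $W^*$ on $\mathrm{span}\{A,B\}$, and let $\widehat G$ be the fitted feature. The coefficients of $G$ are nonnegative, so $\|W^*-\widehat G\|_n\le\|W^*-G\|_n$. Also $\|G\|\le1$, and $\|\widehat G\|\le2$ because $\widehat G$ is an empirical projection on a convex cone. By (7),

$$
\begin{aligned}
\|\widehat G-\mu\|^2-\|G-\mu\|^2&=\mathbb E\big[(G-\widehat G)(2W^*-G-\widehat G)\big]\\
&\le2\varepsilon\big(\|\widehat G-\mu\|+\|G-\mu\|\big).
\end{aligned}
$$

Hence $\|\widehat G-\mu\|\le\|G-\mu\|+2\varepsilon$. The projection of $M_e$ on the leaves in the new cone is $\mu\,\theta(x,v)/q_{W^*}(x)$. By (12) and Pythagoras' theorem, replacing $\{A,B\}$ by $Q$ raises the error by at most $8\varepsilon/R_v(P')$. ∎

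### B. Proof of Theorem 1

*Step 1: Construction of proxies.* We define proxies $P_t(e)$ that are available after $t$ rounds. If $e$ starts at a leaf, $P_t(e)$ is that leaf and has error zero. Otherwise let $e=(v\to w)$, set $P_0(e)=\varnothing$, and set $P_{t+1}(e)=Q_1\cup Q_2$, where the proxy $Q_i$ for $e_i$ is chosen as follows.

- If $R_v(P_t(e_i))\ge2\nu$ for both $i$, apply Lemma 3 to each of them, with the other as $P'$.
- Otherwise, replace one proxy with $R_v<2\nu$ by the empty set and keep the other.

In both cases $|P_{t+1}(e)|\le2$. Since $4\varepsilon\le\nu^2$,

$$
\mathrm{err}(Q_i)\le\mathrm{err}(P_t(e_i))+3\nu.\tag{13}
$$

*Step 2: Errors are not amplified.* For a proxy $P$ of an edge $e$ into $w$, define the deficit $D(P)=s_e-s_w(P)$. With $x=\mathrm{err}(P)$,

$$
\sqrt{D(P)}=\frac{(1+s_e)x}{\sqrt{1+(1+s_e)x^2}}.
$$

This is increasing in $x$ with derivative at most $1/(1-g^2)$. Moreover, $x^2\le D(P)$. Since $\psi_e$ is concave and vanishes at zero, (5) gives

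$$
D(Q_1\cup Q_2)\le\frac{s_e}{s_{e_1}+s_{e_2}}\big(D(Q_1)+D(Q_2)\big).\tag{14}
$$

Under weak dependence, put $d=D$. The factor in (14) is at most $g^2\le1/2$.

Under strong dependence, put $d=D/s_e$. Let $p_e$ be the number of leaves in $\mathrm{cone}(e)$. We have $s_e\ge1$ if $p_e=1$, and otherwise (5) gives

$$
\frac1{s_e}\le1+\frac2{s_{e_1}+s_{e_2}}\le1+\frac12\Big(\frac1{s_{e_1}}+\frac1{s_{e_2}}\Big).
$$

By induction and concavity of the logarithm, $1/s_e\le1+\log_2p_e$. Thus $s_e\ge s_*$.

In both regimes, (14) takes the form

$$
d(Q_1\cup Q_2)\le\omega_1d(Q_1)+\omega_2d(Q_2),\qquad \omega_1+\omega_2\le1,\quad \omega_i\le1-\gamma.
$$

Now use (13), Minkowski's inequality, and $p_e=p_{e_1}+p_{e_2}$. Induction on $t$ yields

$$
\sqrt{d(P_t(e))}\le C\sqrt{p_e(1-\gamma)^t}+Ct\nu/\sqrt{s_*}.\tag{15}
$$

For $t_0\le t\le J$, it follows that $\mathrm{err}(P_t(e))\le C\ell^5n^{-1/4}$, and the same bound holds for the $Q_i$. This proves the bound under weak dependence.

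*Step 3: Refinement under strong dependence.* Let $t\ge t_0$. Since $n\ge C\ell^{22}$, the squared errors and $\nu^2$ are smaller than any prescribed constant times $s_*$. Thus $R_v(P_t(e_i))^2\ge s_*/4$, and the first case of Step 1 applies. Each $Q_i$ is then a single cluster $A$ with $q_A(v)^2\ge s_*/4$.

We claim that $A$ is resolved at $w$. This is clear if $A$ is a leaf. Otherwise, each child $A_k$ lies in the cone of a single child edge of $e_i$. The other child edge has signal-to-noise ratio at least $s_*$, so (5) gives

$$
q_{A_k}(v)^2\le\|M_{e_i}\|^2-cs_*,\qquad k=1,2.
$$

By (3), these two squared qualities sum to at least $\|M_{e_i}\|^2-\mathrm{err}(Q_i)^2$. Each is therefore at least $cs_*/2$. Since $\theta_e^2\ge1/2$, the claim follows.

Hence all members of $P_t(e)$ are resolved at the head of $e$ for $t\ge t_0+1$. In the last $t_0$ rounds, Lemma 3 gives (13) with $16\varepsilon/\sqrt{s_*}$ in place of $3\nu$. Repeating the induction for (15) over these rounds gives

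$$
\mathrm{err}(P_J(e))\le Cn^{-1/2}+Ct_0\varepsilon/s_*\le C\ell^5n^{-1/2}.
$$

In both regimes, the coefficients of $G_e$ are nonnegative by the statement after (4). ∎

### C. Proof of Theorem 4

If $b=o(n^{-1/2})$, the data are within total variation $o(1)$ of a model in which $Y$ is independent of $X$. In that model $\mathrm{FDR}=\mathbb P(\widehat{\mathcal A}\ne\varnothing)$, which proves the claim. From now on, let $\kappa<1/2$, so that $2f^2<1$. We first work with forests and then connect them.

*Step 1: Blocks.* A *block* of height $h$ is a complete rooted binary tree with all edge correlations equal to $f$. Let $W$ be the standardized sum of its leaves, and let $s^{(h)}$ be its squared correlation with the root. By symmetry, the deviations of the leaves from their mean are independent of $W$, of the root, and of anything attached at the root. By (4),

$$
s^{(0)}=1,\qquad s^{(h+1)}=\frac{2f^2s^{(h)}}{1+f^2s^{(h)}}\in\big[f^2s^{(h)},\,2f^2s^{(h)}\big].
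$$

So for any $\bar s\in(0,1)$, some block of size polynomial in $1/\bar s$ has $s=s^{(h)}\in[f^2\bar s,\bar s]$.

For an integer $m$, put $k=2^m$, $N=k^3$, and $B_m=\sum_{d=1}^m2^{d-1}g^{2d}$. We choose the parameters as follows.

- If $2g^2\le1$, take $n\le k<2n$ and $\bar s=n^{-1/2}$.
- If $2g^2>1$, take the smallest $m$ with $B_m\ge n$, and $\bar s=1/(100B_m)$.

In both cases $k$ is polynomial in $n$, and for large $n$,

$$
sB_m\le\frac1{100},\qquad s^2\sum_{d=1}^m2^{d-1}g^{4d}+\frac1k\le\frac2n,\qquad \sqrt{sk}\,g^m\ge cn^{-\kappa}.\tag{16}
$$

*Step 2: Two kinds of forests.* Under $\mathbb P_*$, the variable $X_1$ and $N$ blocks, with statistics $W_1,\dots,W_N$, are independent. The response is as in the theorem.

For an ordered tuple $S$ of $k$ distinct blocks, define $\mathbb P_S$ as follows. The roots of these blocks form the bottom level of a complete binary tree of height $m$ with edge correlations $g$. Its root and the leaf $1$ are joined to a new root by two more edges of correlation $g$. The other blocks remain independent. The response is

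$$
Y=\phi\,\frac{\sum_{i\in S}W_i}{\sqrt{k(1+sB_m)}}+\sqrt{1-\phi^2}\,\zeta.
$$

Then $\mathrm{Var}\,Y=1$ and $\mathrm{Cov}(X_1,Y)=\phi\sqrt{sk}\,g^{m+2}/\sqrt{1+sB_m}$. By (16), some $\phi\in[0,1/10]$ makes this covariance equal to $b$. All variables outside the blocks in $S$ are null under $\mathbb P_S$.

*Step 3: Second moments.* The likelihood ratio $\Lambda_S=d\mathbb P_S/d\mathbb P_*$ of the $n$ observations depends only on $(X_1,Y,W_1,\dots,W_N)$. After whitening the first two coordinates, this vector has covariance $I$ under $\mathbb P_*$ and $I+E_S$ under $\mathbb P_S$.

The matrix $E_S$ is supported on those two coordinates and $S$, and its leading $2\times2$ block is zero. Its off-diagonal entries within $S$ are $sg^{2d}$, where $d$ is the height of the common ancestor, and their row sums are $sB_m$. Before whitening, the entries that link $W_i$ to $X_1$ and $Y$ are $\sqrt s\,g^{m+2}\le\sqrt{2sB_m/k}$ and $\phi\sqrt{(1+sB_m)/k}$. So (16) implies that $\|E_S\|_{\mathrm{op}}\le1/2$ and that each row indexed by $S$ has squared norm at most $2/n$.

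A Gaussian integral gives

$$
\mathbb E_*[\Lambda_S\Lambda_{S'}]=\det(I-E_SE_{S'})^{-n/2}=\exp\Big(\frac n2\sum_{i\ge1}\frac{\mathrm{tr}\big[(E_SE_{S'})^i\big]}i\Big).
$$

Let $t=|S\cap S'|$. The traces are unchanged if both matrices are restricted to the first two coordinates and $S\cap S'$. Each restriction has squared Frobenius norm at most $4t/n$. The $i$th trace is therefore at most $4^{1-i}\cdot4t/n$ in absolute value, and $\mathbb E_*[\Lambda_S\Lambda_{S'}]\le e^{3t}$.

For independent uniform $S$ and $S'$, the overlap $t$ is hypergeometric. Its exponential moments are at most those of the corresponding binomial [23, Thm. 4], so $\mathbb E e^{3t}\le\exp(20k^2/N)\to1$. The average $\bar\Lambda$ of the $\Lambda_S$ thus tends to $1$ in $L^2(\mathbb P_*)$. The same argument shows that the average $\bar\Lambda_i$ over the tuples that contain block $i$ satisfies $\mathbb E_*\bar\Lambda_i^2\le C$.

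*Step 4: The FDR.* Let $\pi_i$ be the fraction of $\widehat{\mathcal A}$ that lies in block $i$, or zero if $\widehat{\mathcal A}$ is empty. Under $\mathbb P_S$, the false discovery proportion is at least $\mathbf 1\{\widehat{\mathcal A}\ne\varnothing\}-\sum_{i\in S}\pi_i$. Averaged over $S$, its expectation is at least

$$
\mathbb E_*\big[\bar\Lambda\,\mathbf 1\{\widehat{\mathcal A}\ne\varnothing\}\big]-\frac kN\,\mathbb E_*\sum_i\pi_i\bar\Lambda_i\ \ge\ \mathbb P_*(\widehat{\mathcal A}\ne\varnothing)-o(1)-\frac{Ck}{\sqrt N}.\tag{17}
$$

Here we used the Cauchy–Schwarz inequality and $\sum_i\pi_i^2\le1$. The last term tends to zero.

*Step 5: From forests to trees.* Add the same independent components to every forest: $h(N+2)$ *spacer* blocks of height $h=\lceil C\log n\rceil$, and one rooted binary tree with edge correlations $f$ that brings the number of leaves to $p$. This is possible for $p\ge n^C$ and does not affect (17).

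Order the components of each forest so that at least $h$ spacers lie between any two non-spacers. Attach their roots in this order to a path, with two at each end vertex and one at each other vertex. Give all new edges correlation $f$, and keep the conditional law of $Y$. The resulting law of $X$ belongs to $\mathcal H_p(f,g)$, and the null variables of Step 2 remain null.

After whitening each component, the cross-covariance between any two components has rank at most one and norm at most $(2f^2)^{h/2}$. This follows from Step 1 if one of them is a spacer, and from their distance otherwise. The whitened covariance thus differs from $I$ by at most $ChN(2f^2)^{h/2}$ in Frobenius norm. The Kullback–Leibler divergence between the tree and the forest, for $n$ observations, is at most $Cn(hN)^2(2f^2)^h=o(1)$, uniformly in $S$.

A valid selector therefore has FDR at most $\alpha+o(1)$ under every $\mathbb P_S$. By (17), $\mathbb P_*(\widehat{\mathcal A}\ne\varnothing)\le\alpha+o(1)$. The same bound holds for the tree obtained from $\mathbb P_*$. ∎
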